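# Analogical Symmetry without Limiting Frequencies

Claude

*Autonomous unpublished manuscript*

Simon Huttegger has derived an analogical inductive logic from a sufficientness postulate and a symmetry called weak partial exchangeability. He asked which chance set-ups this symmetry represents, and suggested that they involve permanent correlations between types. This paper establishes two limits on any answer. First, I determine the strongest invariance shared by his inductive rules. I then construct a regular rule with this invariance whose relative frequencies, when types are sampled at random, almost surely fail to converge. The frequencies of all types but one can be given any non-empty closed connected set as their joint limit set. Thus no invariance postulate that admits all of Huttegger's rules yields a representation by chance set-ups with limiting frequencies. Second, I prove a logarithmic bound on the cumulative influence of observations, suitably weighted, for weakly partially exchangeable rules that depend only on counts and have at least three outcomes. With randomly sampled types, such rules cannot sustain correlations between nearby trials while their predictive probabilities stay away from zero.

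---

A judgement of symmetry can commit an agent to a great deal. If her degrees of belief are exchangeable, she is certain that relative frequencies converge, and she may treat their limits as unknown chances (de Finetti 1937). The same holds within each type if her beliefs are partially exchangeable (de Finetti 1938). A sufficientness postulate is needed only to select a particular prior over these chances (Johnson 1932; Zabell 1982).

Huttegger (2016, 2019) weakens partial exchangeability so that observations of one type can have a lasting effect on predictions about another. Together with a modified sufficientness postulate, the weaker symmetry leads to a family of linear rules of succession. He leaves open whether the symmetry has a de Finetti representation of its own, and expects the underlying chance set-up to allow permanent correlations between types (Huttegger 2019, §§3.1 and 4).

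There are grounds for optimism. Conditionally identically distributed sequences obey a law of large numbers (Berti, Pratelli and Rigo 2004), and so do their counterparts with several types (Fortini, Petrone and Sporysheva 2018). Mere asymptotic exchangeability is known not to secure the convergence of predictive probabilities (Leisen, Pratelli and Rigo 2025), but Huttegger's symmetry holds exactly at every stage. Even if it proved too weak, one could hope to strengthen it without losing his rules.

I shall show that no such strengthening secures limiting frequencies. In §1 I identify the strongest invariance that the linear rules share. In §2 I construct rules that have this invariance and whose frequencies wander forever. In §3 I turn to rules that depend only on counts, and show that weak partial exchangeability then works against permanent correlations. The longer proofs are in the appendix.

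## 1. Weak partial exchangeability and word symmetry

### 1.1 Huttegger's rules

There are finitely many outcomes $1,\dots,s$ and types $1,\dots,t$, with $s,t\ge2$. A *history* $h$ is a finite sequence of outcome–type pairs $(x_1,y_1),\dots,(x_N,y_N)$, and $h_r$ is its initial segment of length $r$. The number of occurrences of $(i,j)$ is $n_{ij}$, and $N_j=\sum_i n_{ij}$. The relative frequencies within type $j$ form a point $f_j(N)=(n_{ij}/N_j)_{i\le s}$ of the simplex $\Delta$ of probability vectors on the outcomes.

A *rule* assigns to each history $h$ and type $j$ strictly positive predictive probabilities $p_j(i\mid h)$. The probability of the outcomes in $h$, given its types, is
$$F(h)=\prod_{r=1}^N p_{y_r}(x_r\mid h_{r-1}).$$

A *design* is an infinite sequence of types, fixed before any outcome is observed. It is *balanced* if $N_j/N\to\rho_j>0$ for every $j$. I say that types are *sampled at random* if the design consists of independent draws with fixed probabilities $\rho_j>0$. The design is then almost surely balanced. The joint distribution of outcomes and types also satisfies Huttegger's postulates (8) and (9): it is regular, and future types carry no information about present outcomes.

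A rule is *weakly partially exchangeable* if, for all histories $h$, types $j,m$ and outcomes $i,k,l$,
$$F\big(h,(i,j),(l,m),(k,j)\big)=F\big(h,(k,j),(l,m),(i,j)\big)\quad\text{whenever } l\ne i,k,\tag{1a}$$
$$F\big(h,(i,j),(k,j)\big)=F\big(h,(k,j),(i,j)\big).\tag{1b}$$
These are Huttegger's (7a) and (7b). His sufficientness postulate lets $p_j(i\mid h)$ depend on $h$ only through $n_{i1},\dots,n_{it}$ and $N_1,\dots,N_t$. For $s\ge3$, and provided that outcomes within a type are not independent, he shows that the postulates imply
$$p_j(i\mid h)=\frac{\kappa_{ij}+\sum_m\beta_{jm}n_{im}}{K_j+\sum_m\beta_{jm}N_m},\tag{2}$$
where $\kappa_{ij}>0$, $K_j=\sum_i\kappa_{ij}$, $\beta_{jj}=1$ and $\beta_{jm}\ge0$. I call these the *linear rules*.

### 1.2 The strongest symmetry

By an *invariance postulate* I mean any set of equations of the form $F(h)=F(h')$. Exchangeability, partial exchangeability and (1) are examples. Which invariance postulates admit all the linear rules?

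For each outcome $i$, list in order the types of the trials on which $i$ occurred. Call this list the *word* of $i$. Suppose, for instance, that the types are $1,2,1,2$. The outcomes $a,a,b,b$ give both $a$ and $b$ the word $12$, and so do the outcomes $b,b,a,a$. The outcomes $a,b,b,a$ have the same counts, but they give $b$ the word $21$.

A rule is *word symmetric* if $F(h)$ depends only on the sequence of types and the words of the outcomes. Partial exchangeability implies word symmetry, because words determine counts. Word symmetry implies (1), because the exchanges in (1) alter no word. For the same reason it implies invariance under the long-range exchanges mentioned in footnote 14 of Huttegger (2019).

**Proposition 1.** *Two histories satisfy $F(h)=F(h')$ for every linear rule if and only if they have the same sequence of types and the same words. For Lebesgue almost every choice of parameters, the linear rule satisfies no other equation of this form.*

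*Proof.* Write $F(h)=\prod_r L_r/M_r$, where $L_r$ and $M_r$ are the numerator and denominator of (2) at trial $r$. The sequence of types determines the $M_r$, and the word of $i$ determines those $L_r$ for which $x_r=i$. So linear rules are word symmetric.

Conversely, regard the $L_r$ and $M_r$ as polynomials of degree one in the free parameters. Each $L_r$ contains one kappa parameter and each $M_r$ contains $s\ge2$, always with coefficient 1. If $F(h)=F(h')$ identically, unique factorization shows that the two histories have the same numerators and the same denominators. From a numerator we can read off an outcome, a type, and the number of earlier occurrences of that outcome. This gives one letter of a word together with its position. The denominators give the sequence of types in the same way.

The last assertion follows because there are countably many pairs of histories, and a non-zero rational function vanishes only on a null set. ■

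Word symmetry is therefore the strongest invariance postulate that could replace (1) in Huttegger's system without excluding any of his rules.

### 1.3 Limiting frequencies

The linear rules themselves behave well in the long run.

**Proposition 2.** *Suppose that the rule is linear and types are sampled at random. Then, almost surely, $f_j(N)$ and $p_j(\cdot\mid h_N)$ converge to a common limit for each $j$.*

This is a routine variant of known convergence theorems for interacting urns, such as those of Aletti, Crimaldi and Ghiglietti (2017). A short proof is included in the appendix. The question is whether this behaviour is due to the symmetry of the rules, as it is in the Johnson–Carnap case.

## 2. Symmetric rules with wandering frequencies

### 2.1 The main result

Under a balanced design, relative frequencies move through a compact set in steps that tend to zero. Their set of limit points is therefore non-empty, closed and connected. For all types but one, word symmetry adds nothing to this.

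**Theorem 1.** *Let $s,t\ge2$, and let $\Gamma$ be a non-empty closed connected subset of the product of $t-1$ copies of $\Delta$. There is a word symmetric rule such that, for every balanced design, the following hold almost surely:*

*(a) the set of limit points of $(f_1(N),\dots,f_{t-1}(N))$ is $\Gamma$;*

*(b) $f_t(N)-\sum_{j<t}\rho_jf_j(N)/(1-\rho_t)\to0$;*

*(c) $p_j(\cdot\mid h_N)-f_j(N)\to0$ for every type $j$.*

*Remark 1.* The rule does not depend on the design or on the $\rho_j$. The conclusion holds when types are sampled at random, and also when they are taken in strict rotation.

*Remark 2.* By (c), the agent is certain that her predictions will track the observed frequencies within each type. Unless $\Gamma$ is a point, she is equally certain that those frequencies will not all settle down.

### 2.2 An urn model

The rule comes from an urn whose composition is hidden from the agent. Choose a path $\gamma(u)$, $u\in\mathbb R$, that travels ever more slowly and has $\Gamma$ as its limit set as $u\to\infty$. Its coordinate $\gamma_{ij}(u)>0$ is a probability for outcome $i$ in type $j<t$.

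Picture the urn as a rectangle made of coloured vertical strips. After $r$ trials its height is $S_r$, the strips of colour $i$ have total width $\lambda_{i,r}$, and its width is $W_r=\sum_i\lambda_{i,r}$. Let $S_0=1$, and let $\lambda_{1,0},\dots,\lambda_{s,0},E_1,E_2,\dots$ be independent exponential variables with mean 1. Trial $r$ enlarges the area by $E_r$ in one of two ways.

* If $y_r=j<t$, add a strip of width $c_r=E_r/S_{r-1}$. The outcome $X_r$ is $i$ with probability $\gamma_{ij}(-\log c_r)$, and the new strip receives colour $X_r$.
* If $y_r=t$, increase the height by $\tau_r=E_r/W_{r-1}$. The outcome $X_r$ is $i$ with probability $\lambda_{i,r-1}/W_{r-1}$.

The agent sees only outcomes and types. Her rule is the conditional distribution of the next outcome given what she has seen.

Trials of type $t$ make the rectangle taller, so later strips are thinner and their colours are drawn from further along the path. It may seem that this drift must destroy the symmetry. But the exponential densities multiply to $\exp(-W_NS_N)$, which depends only on the final area, and their normalizing factors cancel the denominators $W_{r-1}$. What remains depends on the outcomes only through their words.

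The use of exponential clocks for urns goes back to Athreya and Karlin (1968). James, Lijoi and Prünster (2009) remove a random denominator by a related latent variable, and similar cancellations for rectangles occur in Gnedin (2008). What produces the drift here is that the colour of a strip depends on its width.

### 2.3 Some consequences

Take a line segment $\Gamma_0$ in the interior of $\Delta$, and let $\Gamma=\{(\theta,\dots,\theta):\theta\in\Gamma_0\}$. By (a) and (b), the frequencies of every type, including the last, have limit set $\Gamma_0$. By (c), so do the predictive probabilities. Together with Proposition 1, this gives the following.

**Corollary 1.** *Let $s,t\ge2$, and let types be sampled at random. There is a rule that satisfies every invariance postulate common to the linear rules and under which, almost surely, all predictive probabilities stay bounded away from zero and $f_j(N)$ diverges for every $j$. The resulting distribution is singular with respect to every mixture of processes in which the relative frequencies of outcome–type pairs almost surely converge.*

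This excludes a representation by independent trials, by time-homogeneous finite Markov chains (hidden or not), or by arbitrary stationary processes. By Proposition 2, it also excludes a representation by the linear rules themselves, mixed as in the hierarchical models of Huttegger (2019, §3.2).

The corollary does not exclude an abstract decomposition of symmetric distributions into simpler ones. It shows that some of the components would have no limiting frequencies.

The failure requires the interaction of types. If, after any history, all further trials are of a single type, word symmetry makes their outcomes exchangeable. Each type thus has a stable chance as long as it alone is sampled. Sampling the types in turn can keep these chances moving forever.

## 3. Permanent correlations

### 3.1 A bound on influence

The dependence in Theorem 1 is a slow drift. Huttegger's example of players who coordinate their strategies suggests something different, namely outcomes that remain correlated from one trial to the next. I now show that, in a large class of rules, weak partial exchangeability stands in the way of this.

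Call a rule *count-based* if $p_j(i\mid h)=p_j(i\mid\mathbf n)$ depends only on the table of counts $\mathbf n=(n_{ij})$. This is much weaker than sufficientness, since the prediction of $i$ may depend in any way on the counts of other outcomes. Let $\mathbf n_r$ be the table after $r$ trials, and let $e_{im}$ be the table of the single observation $(i,m)$.

Fix any three outcomes, which we may label $1,2,3$, and put
$$\varepsilon_m(\mathbf n)=\min_{i\le3}p_m(i\mid\mathbf n),\qquad D_m(\mathbf n)=\max_{i,k\le3}\ \max_{j,l}\big|p_j(l\mid\mathbf n+e_{im})-p_j(l\mid\mathbf n+e_{km})\big|.$$
The *influence* $D_m$ is the largest difference it can make to any prediction which of these outcomes occurs on a trial of type $m$. The weight $\varepsilon_m$ measures how far all three are live possibilities.

**Theorem 2.** *Let $s\ge3$. There is a constant $C$, depending only on $s$ and $t$, such that for every count-based weakly partially exchangeable rule, every design and every $N$,*
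$$\sum_{r=0}^{N-1}\mathbb E\Big[\varepsilon_{y_{r+1}}(\mathbf n_r)^2\,D_{y_{r+1}}(\mathbf n_r)^2\Big]\le C\log(N+1).\tag{3}$$

No convergence or smoothness of the predictive probabilities is assumed. The bound yields a local substitute for de Finetti's theorem.

**Corollary 2.** *Let $s\ge3$, let the rule be count-based and weakly partially exchangeable, and let types be sampled at random. Fix $d\ge1$. Let $T_r$ be the total variation distance between the conditional distribution of the next $d$ outcome–type pairs, given $h_r$, and the distribution of $d$ independent pairs with probabilities $\rho_jp_j(i\mid\mathbf n_r)$. Then, almost surely on the event $\inf_{r,i,j}p_j(i\mid\mathbf n_r)>0$,*
$$\frac1N\sum_{r<N}T_r\to0 .$$

The proof of Theorem 2 bounds each term of (3) by a constant times the increase in the entropy of the table. Since there are only polynomially many tables, the total increase is logarithmic. The method of controlling differences by entropy increments is borrowed from the study of random walks (Benjamini, Duminil-Copin, Kozma and Yadin 2015).

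There are three steps. Postulate (1b) shows that a small entropy increase leaves a type little influence on itself. Postulate (1a) then shows that the prediction of $l$ hardly depends on which outcome other than $l$ has occurred, so that sufficientness holds approximately. The remaining influence is controlled by a discrete form of the integration by parts behind Korn's inequality in elasticity (Friedrichs 1947).

### 3.2 The role of the assumptions

Two examples with $t=2$ show why the assumptions are there. In both, type 2 is predicted uniformly whatever has happened.

First, let the prediction for type 1 switch between two positive probability vectors according to the parity of $n_{12}$. This rule is count-based and satisfies (1b), and the influence of type 2 never diminishes. So (1a) is needed. When $s=2$, postulate (1a) is vacuous, so nothing like Theorem 2 holds for two outcomes.

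Second, let the prediction for type 1 start uniform, ignore outcomes of type 1, and move halfway towards certainty of $l$ after each observation $(l,2)$. Such an observation halves the probability of every outcome other than $l$, from which (1a) follows; (1b) is immediate. Here $\varepsilon_2=1/s$ and $D_2=1/2$ at all times. So (1) alone does not give the bound for rules that are not count-based.

## 4. Concluding remarks

In the Johnson–Carnap system, symmetry supplies limiting frequencies and sufficientness supplies a prior over them. This division of labour does not carry over to Huttegger's system. His rules do have limiting frequencies under random sampling, but all their invariances taken together fail to imply this. An agent who wants stable chances must assume something beyond those invariances. An agent who expects lasting correlations between neighbouring trials, with three or more outcomes that all remain live, must give up either weak partial exchangeability or reliance on counts.

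Three questions remain. Theorem 1 ties the last type to the others, and I have not shown that the frequencies of all $t$ types can be prescribed at once. I do not know whether the logarithm in (3) can be replaced by a constant. Nor do I know whether Corollary 2 holds for all word symmetric rules. If it does, slow drift is the only freedom that the strongest symmetry leaves when all outcomes remain live.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We first specify the path. Since $\Gamma$ is compact and connected, for each $k$ there is a finite sequence in $\Gamma$ that has steps shorter than $1/k$, begins and ends at a fixed point, and comes within $1/k$ of every point of $\Gamma$. Concatenate these sequences to get $z_1,z_2,\dots$ Let $z_*$ be the tuple of uniform distributions. Put $\gamma(n)=(1-1/n)z_n+z_*/n$ for integers $n\ge1$, interpolate linearly, and put $\gamma(u)=z_*$ for $u\le1$. Then $\gamma$ has positive coordinates and limit set $\Gamma$, and
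$$\gamma(u+v)-\gamma(u)\to0\quad\text{as }u\to\infty,\text{ uniformly for bounded }v.\tag{4}$$

The first $N$ steps of the urn use only the first $N$ types, and every outcome has positive probability at every step. So the urn defines a rule.

**Lemma 1.** *This rule is word symmetric.*

*Proof.* The initial widths have density $e^{-W_0S_0}$. Given the past, a trial of type $j<t$ contributes the density
$$S_{r-1}e^{-c_rS_{r-1}}\,\gamma_{x_rj}(-\log c_r)$$
for $(c_r,x_r)$. A trial of type $t$ contributes
$$W_{r-1}e^{-\tau_rW_{r-1}}\,\frac{\lambda_{x_r,r-1}}{W_{r-1}}$$
for $(\tau_r,x_r)$. Each exponent is minus the area added. The joint density of all hidden variables and outcomes up to trial $N$ is therefore
$$e^{-W_NS_N}\prod_{r:\,y_r<t}S_{r-1}\ \prod_{i=1}^s\Bigg[\prod_{r:\,x_r=i,\ y_r<t}\gamma_{iy_r}(-\log c_r)\prod_{r:\,x_r=i,\ y_r=t}\lambda_{i,r-1}\Bigg].\tag{5}$$
We obtain $F(h)$ by integrating each $\lambda_{i,0}$, $c_r$ and $\tau_r$ over $(0,\infty)$.

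Rename $c_r$ as $c_{i,a}$ when trial $r$ is the $a$th occurrence of $i$. The words determine which variables $c_{i,a}$ there are, and $W_N$ is their sum plus $W_0$. The heights depend only on the $\tau_r$ and the sequence of types. At the $a$th occurrence of $i$, the width $\lambda_{i,r-1}$ is $\lambda_{i,0}$ plus the sum of the variables $c_{i,a'}$ with $a'<a$. Hence the $i$th bracket, as a function of the renamed variables, is determined by the word of $i$. Histories with the same types and words thus give the same integral. ■

Now fix a balanced design and put
$$u_N=\sum_{r\le N,\ y_r=t}\frac1r .$$
Summation by parts gives $u_N\to\infty$ and
$$u_N-u_{\lfloor\delta N\rfloor}\to\rho_t\log(1/\delta)\qquad(0<\delta<1).\tag{6}$$

**Lemma 2.** *Almost surely, $\log S_N-u_N$ converges to a finite limit.*

*Proof.* The area is $A_r=W_0+E_1+\dots+E_r$. Almost surely $A_r=r+O(r^{2/3})$ and $E_r=O(\log r)$. The height changes only at trials of type $t$, where
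$$\log\frac{S_r}{S_{r-1}}=\log\Big(1+\frac{E_r}{A_{r-1}}\Big)=\frac1r+\frac{E_r-1}{r}+O(r^{-4/3}\log r).$$
The errors are summable. The terms $(E_r-1)/r$ are independent and centred with summable variances, so their sum over these trials converges almost surely. ■

Call a bounded deterministic sequence $g(r)$ *slow* if $\max_{\delta N\le r\le N}|g(r)-g(N)|\to0$ for each $\delta\in(0,1)$. Let $\mathcal G_r$ be generated by everything, hidden or observed, up to trial $r$.

**Lemma 3.** *Let $a_r=1$ for all $r$, or let $a_r=e^{-u_r}$ for all $r$, and put $B_N=\sum_{r\le N}a_r$. Let $\xi_r$ be $\mathcal G_r$-measurable with bounded second moments. Suppose that, along the trials of type $j$, $\mathbb E[\xi_r\mid\mathcal G_{r-1}]-g(r)\to0$ almost surely for some slow $g$. Then $B_N\to\infty$ and, almost surely,*
$$\sum_{r\le N,\ y_r=j}a_r\xi_r=\big(\rho_jg(N)+o(1)\big)B_N .$$

*Proof.* The sequence $a_r$ is non-increasing, and by (6), $a_{\lfloor\delta N\rfloor}/a_N\to\delta^{-\alpha}$ with $\alpha=0$ or $\alpha=\rho_t<1$. For such sequences Karamata's theorem gives $B_N\sim Na_N/(1-\alpha)\to\infty$ (Feller 1971, §VIII.9). In particular, $B_{\lfloor\delta N\rfloor}/B_N\to\delta^{1-\alpha}$.

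Since $a_r/B_r\le1/r$, the martingale $\sum_{y_r=j}(a_r/B_r)(\xi_r-\mathbb E[\xi_r\mid\mathcal G_{r-1}])$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma and the hypothesis, replacing $\xi_r$ by $g(r)$ changes the sum by $o(B_N)$. Replacing $g(r)$ by $g(N)$ changes it by at most $(2\sup|g|\,\delta^{1-\alpha}+o(1))B_N$, where $\delta$ is arbitrary. Finally, summation by parts and $N_j/N\to\rho_j$ give $\sum_{r\le N,\,y_r=j}a_r=(\rho_j+o(1))B_N$. ■

Define
$$g_{ij}(N)=\gamma_{ij}(u_N)\quad(j<t),\qquad g_{it}(N)=\frac{1}{1-\rho_t}\sum_{j<t}\rho_jg_{ij}(N).$$
These sequences are slow by (4) and (6). Let $\theta_{ij}(N)$ be the probability, given $\mathcal G_N$, that the next outcome is $i$ if the next type is $j$. I claim that, almost surely,
$$\theta_{ij}(N)-g_{ij}(N)\to0\quad\text{for all }i,j.\tag{7}$$

For $j<t$ we have
$$\theta_{ij}(N)=\int_0^\infty\gamma_{ij}(\log S_N-\log x)\,e^{-x}\,dx,$$
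and (7) follows from Lemma 2, (4) and dominated convergence. The same argument with the probability density $xe^{-x}$ shows that, along the trials of type $j<t$,
$$\mathbb E\big[E_r\mathbf 1\{X_r=i\}\mid\mathcal G_{r-1}\big]-g_{ij}(r)\to0 .$$

By Lemma 2, $1/S_{r-1}=(Z+o(1))e^{-u_r}$ for a random $Z\in(0,\infty)$. Apply Lemma 3 with $a_r=e^{-u_r}$ to the non-negative variables $E_r\mathbf 1\{X_r=i\}$. This gives
$$\lambda_{i,N}=\lambda_{i,0}+\sum_{r\le N,\ y_r<t}\frac{E_r\mathbf 1\{X_r=i\}}{S_{r-1}}=\Big(Z\sum_{j<t}\rho_jg_{ij}(N)+o(1)\Big)B_N .$$
Summing over $i$ gives $W_N=(Z(1-\rho_t)+o(1))B_N$. Since $\theta_{it}(N)=\lambda_{i,N}/W_N$, this proves (7) for $j=t$.

Next apply Lemma 3 with $a_r=1$ and $\xi_r=\mathbf 1\{X_r=i\}$. By (7), $n_{ij}/N_j-g_{ij}(N)\to0$ almost surely for all $i,j$. This gives (b). It also gives (a), because $u_N$ tends to infinity in steps that tend to zero, so that $\gamma(u_N)$ has limit set $\Gamma$.

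For (c), note that
$$p_j(i\mid h_N)-g_{ij}(N)=\mathbb E\big[\theta_{ij}(N)-g_{ij}(N)\mid X_1,\dots,X_N\big].$$
If uniformly bounded variables tend to zero almost surely, so do their conditional expectations along an increasing sequence of $\sigma$-fields (Blackwell and Dubins 1962, Theorem 2). Hence (c) follows from (7). ■

### A.2 Proof of Theorem 2

Fix the design and a time $r$. Put $m=y_{r+1}$, $e_i=e_{im}$, $P_i(\mathbf n)=p_m(i\mid\mathbf n)$ and $\varepsilon=\varepsilon_m$. Fix also a type $j\ne m$, and put $q_l(\mathbf n)=p_j(l\mid\mathbf n)$.

Let $\pi$ and $\pi'$ be the distributions of $\mathbf n_r$ and $\mathbf n_{r+1}$, and let
$$\eta=H(\pi')-H(\pi),$$
where $H$ is Shannon entropy. I write $A\lesssim B$ if $A\le CB$ for a constant depending only on $s$ and $t$. It suffices to prove
$$\sum_b\pi(b)\,\varepsilon(b)^2D_m(b)^2\lesssim\eta,\tag{8}$$
because the increments $\eta$ add up to the entropy of $\mathbf n_N$, which is at most $st\log(N+1)$.

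Sums over $b$ or $c$ range over all integer $s\times t$ matrices, and a *table* is such a matrix without negative entries. Off the tables, set $\pi=\pi'=0$ and $P_i=q_l=1/s$. Write $\nabla_vf(c)=f(c+v)-f(c)$. Norms and inner products are those of $\ell^2$.

Hold all columns but the $m$th fixed, and let that column start empty. By (1b) and dependence on counts, a run of trials of type $m$ is exchangeable. By de Finetti's theorem, there is therefore a positive function $\Phi$ on tables with
$$P_i(\mathbf n)=\frac{\Phi(\mathbf n+e_i)}{\Phi(\mathbf n)},\qquad\Phi(\mathbf n)=\int_\Delta\prod_i\theta_i^{\,n_{im}}\,d\Lambda(\theta),\tag{9}$$
where the probability measure $\Lambda$ depends only on the other columns.

**Lemma 4.** *Let $i,k,l$ be distinct and $v=e_i-e_k$. If $c-e_i$ and $c-e_k$ are tables, then*
$$q_l(c+v)\,q_l(c-v)\ge q_l(c)^2\,\frac{P_k(c-e_k)}{P_k(c-e_i)}\cdot\frac{P_i(c-e_i)}{P_i(c-e_k)}.$$

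*Proof.* At any table $b$, postulate (1a) with outer type $m$ and middle type $j$ says that
$$P_i(b)\,q_l(b+e_i)\,P_k(b+e_i+e_{lj})=P_k(b)\,q_l(b+e_k)\,P_i(b+e_k+e_{lj}).$$
By (9), this means that $\Phi(\cdot)q_l(\cdot)/\Phi(\cdot+e_{lj})$ has the same value at $b+e_i$ and $b+e_k$. So it has the same value at $c-v$, $c$ and $c+v$. The Cauchy–Schwarz inequality applied to (9) gives
$$\Phi(c+v+e_{lj})\,\Phi(c-v+e_{lj})\ge\Phi(c+e_{lj})^2 .$$
Hence
$$q_l(c+v)\,q_l(c-v)\ge q_l(c)^2\,\frac{\Phi(c)^2}{\Phi(c+v)\Phi(c-v)},$$
which by (9) is the assertion. ■

Define two probability distributions on pairs $(c,i)$:
$$\mu(c,i)=\pi(c-e_i)P_i(c-e_i),\qquad\nu(c,i)=\pi'(c)P_i(c).$$
Let $\delta_i(c)=\sum_a|P_a(c)-P_a(c-e_i)|$ if $c-e_i$ is a table, and $\delta_i(c)=2$ otherwise. Finally, let $\omega=\varepsilon\sqrt{\pi'}$ and $\omega_0=\varepsilon\sqrt\pi$.

**Lemma 5.** *We have $\eta\ge0$, and*
$$\sum_{c,i}\big(\mu(c,i)+\nu(c,i)\big)\delta_i(c)\lesssim\eta,\tag{10}$$
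$$\sum_c\big(\omega(c)-\omega_0(c-e_i)\big)^2\lesssim\eta\qquad(i\le3).\tag{11}$$
*In particular, $\|\nabla_{e_i-e_k}\omega\|^2\lesssim\eta$ for $i,k\le3$.*

*Proof.* Since $\mu$ is the distribution of $(\mathbf n_{r+1},X_{r+1})$,
$$\eta=\sum_{c,i}\mu(c,i)\log\frac{\pi(c-e_i)}{\pi'(c)}=\sum\mu\log\frac\mu\nu+\sigma,\qquad\sigma=\sum_{b,i}\pi(b)P_i(b)\log\frac{P_i(b+e_i)}{P_i(b)} .$$

Under the posterior for $\theta$ that (9) determines at a table $b$,
$$P_i(b)\big(P_a(b+e_i)-P_a(b)\big)=\operatorname{Cov}(\theta_i,\theta_a).$$
In particular $P_i(b+e_i)\ge P_i(b)$. Since $x-y\le\log(x/y)$ for $0<y\le x\le1$, we get
$$\sum_iP_i(b)\delta_i(b+e_i)=\sum_{i,a}|\operatorname{Cov}(\theta_i,\theta_a)|\le s\sum_i\operatorname{Var}\theta_i\le s\sum_iP_i(b)\log\frac{P_i(b+e_i)}{P_i(b)} .$$
Thus $0\le\sum\mu\delta\le s\sigma$. Relative entropy satisfies $\sum\mu\log(\mu/\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$. It follows that
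$$\sum(\sqrt\mu-\sqrt\nu)^2\le\eta,\qquad\sum\mu\delta\le s\eta .$$
As $\nu\le2\mu+2(\sqrt\mu-\sqrt\nu)^2$ and $\delta\le2$, this proves (10).

For (11), fix $i\le3$ and $c$, and consider the vectors with coordinates
$$U_a=\sqrt{\nu(c,i)P_a(c)},\qquad V_a=\sqrt{\mu(c,i)P_a(c-e_i)} .$$
Using $(\sqrt x-\sqrt y)^2\le|x-y|$, we find
$$\sum_a(U_a-V_a)^2\le2\big(\sqrt{\nu(c,i)}-\sqrt{\mu(c,i)}\big)^2+2\mu(c,i)\delta_i(c).$$
Let $\varphi(U)=(\min_{a\le3}U_a)^2/U_i$, with value 0 if $U_i=0$. This function is 3-Lipschitz in the maximum norm, since on $0\le x\le y$ the partial derivatives of $x^2/y$ are at most 2 and 1 in absolute value. Moreover $\varphi(U)=\omega(c)$ and $\varphi(V)=\omega_0(c-e_i)$. Summing over $c$ proves (11). The last assertion follows by comparing both $\omega(b+e_i)$ and $\omega(b+e_k)$ with $\omega_0(b)$. ■

Put $Q_l=\omega q_l$. These functions have finite support, and $\sum_lQ_l=\omega$.

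**Lemma 6.** *If $i,k\le3$ are distinct and $l\ne i,k$, then $\|\nabla_{e_i-e_k}Q_l\|^2\lesssim\eta$.*

*Proof.* Write $v=e_i-e_k$, $q=q_l$, $\nabla=\nabla_v$ and $Lf(c)=f(c+v)+f(c-v)-2f(c)$. For a table $c$, put $\delta=\delta_i(c)+\delta_k(c)$. I claim that
$$Lq(c)\ge-4\delta/\varepsilon(c).\tag{12}$$
If $\delta>\varepsilon(c)/2$, this holds because $Lq\ge-2$. Otherwise $c-e_i$ and $c-e_k$ are tables. At these two tables the values of $P_i$ are at least $\varepsilon(c)/2$ and differ by at most $\delta$, and the same is true of $P_k$. Each fraction in Lemma 4 is then at least $1-2\delta/\varepsilon(c)\ge0$. The inequality of arithmetic and geometric means gives $q(c+v)+q(c-v)\ge2q(c)(1-2\delta/\varepsilon(c))$, and (12) follows.

Multiply the identity
$$\big(q(c+v)-q(c)\big)^2+\big(q(c-v)-q(c)\big)^2=L(q^2)(c)-2q(c)Lq(c)$$
by $\omega(c)^2$ and sum over $c$. The left-hand side becomes the finite sum
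$$G=\sum_c\big(\omega(c)^2+\omega(c+v)^2\big)\big(\nabla q(c)\big)^2 .$$
On the right, summation by parts and the Cauchy–Schwarz inequality give
$$\sum\omega^2L(q^2)=-\sum\nabla(\omega^2)\,\nabla(q^2)\le2\sqrt2\,\|\nabla\omega\|\sqrt G .$$
By (12), (10) and $\varepsilon\le\min(P_i,P_k)$,
$$-2\sum\omega^2q\,Lq\le8\sum_c\pi'(c)\varepsilon(c)\big(\delta_i(c)+\delta_k(c)\big)\lesssim\eta .$$
So $G\lesssim\sqrt{\eta G}+\eta$ by Lemma 5, and hence $G\lesssim\eta$. The lemma follows from $\nabla Q_l(c)=\omega(c)\nabla q(c)+q(c+v)\nabla\omega(c)$. ■

**Lemma 7.** *For all $i,k\le3$ and all $l$, $\|\nabla_{e_i-e_k}Q_l\|^2\lesssim\eta$.*

*Proof.* Let $u=e_1-e_3$ and $v=e_2-e_3$. By Lemma 6 and the symmetric roles of $1,2,3$, it is enough to bound $\|\nabla_uQ_1\|^2$. Expanding both sides shows that
$$\nabla_uQ_1(c)-\nabla_vQ_2(c)=\nabla_{e_1-e_2}(Q_1+Q_2)(c+v)+\nabla_vQ_1(c)-\nabla_uQ_2(c).$$
Since $Q_1+Q_2=\omega-\sum_{l>2}Q_l$, Lemmas 5 and 6 control all three terms on the right. Thus $\|\nabla_uQ_1-\nabla_vQ_2\|^2\lesssim\eta$.

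Difference operators commute, and $\nabla_{-u}$ is the adjoint of $\nabla_u$. Therefore
$$\langle\nabla_uQ_1,\nabla_vQ_2\rangle=\langle\nabla_{-v}Q_1,\nabla_{-u}Q_2\rangle\lesssim\eta,$$
again by Lemma 6. It follows that
$$\|\nabla_uQ_1\|^2+\|\nabla_vQ_2\|^2=\|\nabla_uQ_1-\nabla_vQ_2\|^2+2\langle\nabla_uQ_1,\nabla_vQ_2\rangle\lesssim\eta .\qquad■$$

We can now prove (8). Let $i,k\le3$. Then $\omega_0(b)\,|q_l(b+e_i)-q_l(b+e_k)|$ is at most
$$|Q_l(b+e_i)-Q_l(b+e_k)|+|\omega(b+e_i)-\omega_0(b)|+|\omega(b+e_k)-\omega_0(b)| .$$
By Lemma 7 and (11), the sum over $b$ of its square is $\lesssim\eta$. This covers the influence on each type $j\ne m$. For the influence on type $m$ itself,
$$\varepsilon(b)^2\,|P_l(b+e_i)-P_l(b+e_k)|^2\le P_i(b)\delta_i(b+e_i)+P_k(b)\delta_k(b+e_k),$$
and (10) applies. Summing over the finitely many choices of $i,k,j,l$ gives (8). ■

### A.3 Proof of Corollary 2

Average (3) over the design. The next type is independent of $\mathbf n_r$, so for each $m$,
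$$\sum_{r<N}\mathbb E\big[\varepsilon_m(\mathbf n_r)^2D_m(\mathbf n_r)^2\big]=O(\log N).$$
By summation by parts, $\sum_r\varepsilon_m(\mathbf n_r)^2D_m(\mathbf n_r)^2/(r+1)$ has finite expectation. Kronecker's lemma shows that the averages of $\varepsilon_m(\mathbf n_r)^2D_m(\mathbf n_r)^2$ tend to zero almost surely. This holds for every choice of three outcomes.

Let $D$ be the maximum of $D_m$ over all types and all such choices. Fix a rational $\alpha>0$, and work on the event that all the $p_j(i\mid\mathbf n_r)$ are at least $\alpha$. There the averages of $D(\mathbf n_r)$ tend to zero. Each successor $\mathbf n_r+e_{lm}$ is visited next with probability at least $\alpha\min_j\rho_j$. By the conditional Borel–Cantelli lemma, almost surely for all large $r$ the predictive probabilities at every successor of $\mathbf n=\mathbf n_r$ are also at least $\alpha$.

Consider the effect of a trial of type $m$ at such a table. By (1b), $p_m(\cdot\mid\mathbf n)$ is a weighted average of the vectors $p_m(\cdot\mid\mathbf n+e_{lm})$. So predictions for type $m$ change by at most $D(\mathbf n)$.

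For $j\ne m$ and distinct $i,k,l$, combine (1a) at $\mathbf n$ with (1b) at $\mathbf n'=\mathbf n+e_{lm}$ to get
$$p_j(i\mid\mathbf n)\,p_j(k\mid\mathbf n')\,p_m(l\mid\mathbf n+e_{ij})=p_j(k\mid\mathbf n)\,p_j(i\mid\mathbf n')\,p_m(l\mid\mathbf n+e_{kj}).$$
Hence
$$\big|p_j(i\mid\mathbf n)p_j(k\mid\mathbf n')-p_j(k\mid\mathbf n)p_j(i\mid\mathbf n')\big|\le D(\mathbf n)/\alpha .$$
Replacing $l$ by an arbitrary outcome changes the left-hand side by at most $D(\mathbf n)$. Summing over $k$ then gives $|p_j(i\mid\mathbf n)-p_j(i\mid\mathbf n')|\le s(1+1/\alpha)D(\mathbf n)$, whatever the outcome $l$.

So the averages of $R_r=\max_{i,j}|p_j(i\mid\mathbf n_{r+1})-p_j(i\mid\mathbf n_r)|$ tend to zero. Coupling one trial at a time gives
$$T_r\le sd\sum_{k=0}^{d-1}\mathbb E[R_{r+k}\mid h_r].$$
For each $k<d$, the variables $R_{r+k}-\mathbb E[R_{r+k}\mid h_r]$ are bounded martingale differences as $r$ runs through a residue class modulo $d$. Their averages therefore tend to zero almost surely. The corollary follows on taking the union over $\alpha$. ■

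### A.4 Proof of Proposition 2

Fix $i$, and let $z_r$ be the vector with coordinates $z_{j,r}=p_j(i\mid h_r)$. Put $d_j=\sum_m\beta_{jm}\rho_m>0$. Almost surely the denominator of (2) after $r$ trials is $d_jr+O(r^{2/3})$. Hence
$$z_{j,r}-z_{j,r-1}=\frac{\beta_{jy_r}\big(\mathbf 1\{X_r=i\}-z_{j,r-1}\big)}{d_jr}+O(r^{-4/3}).$$
Let $B$ be the stochastic matrix with entries $\beta_{jm}\rho_m/d_j$, and let $\Pi_r=I+(B-I)/r$. Then $z_r=\Pi_rz_{r-1}+\xi_r/r+O(r^{-4/3})$, where the $\xi_r$ are bounded martingale differences.

The tails $\chi_r=\sum_{k>r}\xi_k/k$ tend to zero almost surely and satisfy $\mathbb E|\chi_r|=O(r^{-1/2})$. So $\sum_r|\chi_{r-1}|/r<\infty$ almost surely. Thus $\zeta_r=z_r+\chi_r$ obeys $\zeta_r=\Pi_r\zeta_{r-1}$ up to absolutely summable errors.

Each $\Pi_r$ is stochastic, and so does not increase the maximum norm. For fixed $r$, the products $\Pi_n\cdots\Pi_{r+1}$ converge as $n\to\infty$, because the eigenvalue 1 of a stochastic matrix is semisimple and its other eigenvalues have real part below 1. Since $\zeta_n$ differs from $\Pi_n\cdots\Pi_{r+1}\zeta_r$ by at most the sum of the errors after time $r$, the sequence $\zeta_n$ is Cauchy. Hence $z_n$ converges. By the strong law for bounded martingale differences, $n_{ij}/N_j$ has the same limit as $z_{j,N}$. ■
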